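# A KANTOROVICH THEOREM FOR THE GENERALIZED NEWTON METHOD UNDER ONE-SIDED CONDITIONS IN ORDERED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Newton method for $0\in F(x)+T(x)$ in a Hilbert space ordered by an acute cone. We assume that the maximal monotone operator $T$ and the derivatives of $F$ obey a comparison principle, and that the starting point lies below the domain of $T$. We prove a semi-local convergence theorem in which the Lipschitz conditions on $F'$ are replaced by a lower bound on $F'$ and a bound on the deviation of $F$ from convexity. The convex part of $F$ may be arbitrarily large and nonsmooth. The trivial cone gives the theorem of Argyros, George and Erappa. For any acute cone, a one-sided constant $\Lambda$ and a first step of length $\beta$, the criterion is $\Lambda\beta\le 3/8$. A version with a smaller constant allows any starting point in the domain of $T$. In the analogous $L^1$ setting we obtain convergence strictly below the full Kantorovich–Wang threshold, and this threshold is sharp.

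**Keywords.** Generalized Newton method; Generalized equation; Semiconvexity; Comparison principle; Semi-local convergence.

**2020 Mathematics Subject Classification.** 49M15, 49J40, 65J15.

## 1. Introduction

Consider a maximal monotone operator $T:H\rightrightarrows H$ on a real Hilbert space $H$ and a single-valued map $F$ with derivative $F'$. Our subject is the generalized equation
$$0\in F(x^*)+T(x^*),\tag{1.1}$$
which includes complementarity and obstacle problems, and the generalized Newton method of Josephy [14],
$$0\in F(x_n)+F'(x_n)(x_{n+1}-x_n)+T(x_{n+1}),\qquad n=0,1,2,\dots\tag{1.2}$$

Uko [20] analyzed (1.2) for Lipschitz continuous $F'$. Zhang, Wang and Guu [22] used the $L$-average conditions of Wang [21], and Silva [18] used majorant functions. Argyros, George and Erappa [2, Theorem 3.7] refined the error estimates by means of a separate center condition. Their criterion is Wang's inequality $\beta\le b$, where $\beta$ bounds the first step. For a normalized Lipschitz constant $\Lambda$ it reads $\Lambda\beta\le1/2$. Other work treats strongly or metrically regular inclusions [8, 10], nonsmooth equations [17], and weaker criteria based on center conditions and restricted domains [1, 3, 9, 12].

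All these theorems bound the variation of $F'$, or the linearization error, in norm. A steep convex term, such as a penalty, therefore violates their hypotheses. A second classical theory, going back to Baluev [4], needs no bound on curvature, but it requires an order structure and a convexity or similar sign condition on the whole of $F$; see [15, Section 13.3], [16] and, for active set methods, [13]. On the real line, Thorlund-Petersen [19] proved global convergence for sums of increasing convex and increasing concave functions.

We join the two theories by showing that, under a comparison principle with respect to a cone $K$, only the distance of the linearization error from $K$ has to be small.

- Theorem 3.7 assumes that $x_0$ lies below the domain of $T$, as it does for a complementarity problem started at the origin. For $K=\{0\}$ all order assumptions are void and we recover [2, Theorem 3.7]. For the cone of nonnegative vectors, the theorem covers maps that are neither convex nor concave and whose Lipschitz and center-Lipschitz constants are arbitrarily large or infinite. With a one-sided constant $\Lambda$, its criterion is $\Lambda\beta\le3/8$ in every dimension.
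- Theorem 3.10 allows any starting point in the domain of $T$, under a stricter condition expressed through the initial residual.
- Theorem 3.11 is the counterpart of Theorem 3.7 in $L^1$. There it suffices that the first step be shorter than $b$, and $b$ cannot be increased.

We know of no earlier Kantorovich theorem for systems in which only the deviation from convexity is bounded. The gain over [2] comes from nontrivial cones; for $K=\{0\}$ our criterion is theirs. We do not know whether $3/8$ is optimal.

Under our hypotheses the iterates need not be monotone, and the steps need not be dominated by the usual majorizing sequence. We use instead a Lyapunov quantity related to the invariant sets of Ferreira and Svaiter [11]. The new point is that the downward part of a step moves the iterate towards $x_0$ by enough to pay for the error it creates.

Section 2 collects the facts on cones that we need. Section 3 contains the convergence results and examples.

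## 2. Preliminaries

We write $\overline U(x,r)$ for the closed ball with center $x$ and radius $r$. A family of bounded linear operators $F'(x)$ is called a *derivative* of $F$ on a convex set $D$ if $\sup_{x\in D}\|F'(x)\|<\infty$ and
$$F(y)-F(x)=\int_0^1F'(x+\theta(y-x))(y-x)\,d\theta\qquad(x,y\in D).\tag{2.1}$$
A bounded Fréchet derivative has this property. So does multiplication by the indicator function of $\{x>\psi\}$ for the nonsmooth map $x\mapsto\max(x-\psi,0)$ on $L^2$. Whenever we impose conditions on $F$ on a set, we assume that $F'$ is a derivative of $F$ there. The linearization error is
$$E(x,y):=F(y)-F(x)-F'(x)(y-x).$$

Throughout, $K\subset H$ is a closed convex cone that is *acute*, meaning that
$$K\subset K^*:=\{z\in H:\langle z,k\rangle\ge0\text{ for all }k\in K\}.$$
By Moreau's decomposition theorem [5], every $z\in H$ has a unique representation
$$z=z^+-z^-,\qquad z^+\in K^*,\quad z^-\in K,\quad\langle z^+,z^-\rangle=0,$$
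and $\|z^+\|=\operatorname{dist}(z,-K)$, $\|z^-\|=\operatorname{dist}(z,K^*)$. Consequently
$$\|z\|^2=\|z^+\|^2+\|z^-\|^2,\qquad \|z^-\|\le\operatorname{dist}(z,K)=\|(-z)^+\|.\tag{2.2}$$
If $K=\{0\}$, then $K^*=H$, $z^+=z$ and $z^-=0$. If $K$ is the nonnegative cone of $\mathbb R^N$, $\ell^2$ or $L^2$, then $K^*=K$ and $z^\pm$ are the usual positive and negative parts.

**Lemma 2.1.**

(a) *If $x\in H$, $y\in K^*$ and $d=y-x$, then $\|y\|^2+\|d^-\|^2\le(\|x\|+\|d^+\|)^2$.*

(b) *Let $k_j\in K$ and $V_n=\sum_{j<n}k_j$. Then $\sum_{j<n}\|k_j\|^2\le\|V_n\|^2$. If $\{V_n\}$ is bounded, it converges in norm.*

**Proof.** For (a), use $y+d^-=x+d^+$ and $\langle y,d^-\rangle\ge0$. In (b) all products $\langle k_i,k_j\rangle$ are nonnegative. This gives the first claim, and also $\|V_p-V_n\|^2\le\|V_p\|^2-\|V_n\|^2$ for $p\ge n$. Hence a bounded sequence $\{V_n\}$ is Cauchy. □

**Definition 2.2.**

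(a) A bounded linear operator $A$ is *$K$-positive with constant $m$* if, for all $z\in H$,
$$\langle Az,z\rangle\ge m\|z\|^2\quad\text{and}\quad\langle Az,z^+\rangle\ge m\|z^+\|^2.\tag{2.3}$$

(b) $T$ is *$K$-monotone* if $\langle v-w,(y-z)^+\rangle\ge0$ for all $v\in T(y)$ and $w\in T(z)$.

(c) $F$ is *$K$-convex* on $D$ if $E(x,y)\in K$ for all $x,y\in D$.

For $K=\{0\}$, (a) and (b) are ordinary coercivity and monotonicity. For the nonnegative cone, a matrix with nonpositive off-diagonal entries satisfies $\langle Az,z^+\rangle\ge\langle Az^+,z^+\rangle$, so the first inequality in (2.3) implies the second. Property (b) is then the T-monotonicity of Brezis and Stampacchia [7]. It holds for every monotone operator that acts componentwise, such as the normal cone operator of a box.

Except in Theorem 3.11, $T$ is assumed to be maximal monotone and $K$-monotone.

## 3. Semi-local convergence

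Fix $x_0\in H$, numbers $\mu,R>0$, and nonnegative nondecreasing functions $L_0,L,L_1$ on $[0,R]$ with
$$L_0\le L_1,\qquad L\le L_1.\tag{3.1}$$
For $0<r\le R$ put
$$D(r):=\overline U(x_0,r)\cap(x_0+K^*).$$

**Definition 3.1.** $F$ satisfies the *lower center condition with $L_0$-average* on $D(r)$ if, for every $x\in D(r)$, the operator $F'(x)$ is $K$-positive with constant
$$\mu\Big(1-\int_0^{\|x-x_0\|}L_0(u)\,du\Big).$$

**Definition 3.2.** Let $\ell\ge0$. $F$ satisfies the *one-sided $(L,\ell)$-condition* on $D(r)$ if
$$\frac1\mu\operatorname{dist}(E(x,y),K)\le\int_0^{a}L(\rho+u)(a-u)\,du+\frac\ell2\|(y-x)^-\|^2\tag{3.2}$$
for all $x,y\in D(r)$ such that $\rho:=\|x-x_0\|$ and $a:=\|(y-x)^+\|$ satisfy $\rho+a\le r$.

The following condition is usually the easier one to check.

**Definition 3.3.** $F$ is *semiconvex with $L$-average* on $D(r)$ if, for all $x,y\in D(r)$,
$$\frac1\mu\operatorname{dist}(E(x,y),K)\le\|y-x\|^2\int_0^1(1-\theta)\,L(\|x+\theta(y-x)-x_0\|)\,d\theta.\tag{3.3}$$

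For $F\in C^2$, Taylor's formula gives (3.3) as soon as
$$\operatorname{dist}(F''(x)(z,z),K)\le\mu L(\|x-x_0\|)\|z\|^2$$
for $x\in D(r)$ and $z\in H$. For the nonnegative cone, this restricts only the negative part of $F''(x)(z,z)$.

Let $\beta>0$. As in [2, 21], define the convex $C^1$ function
$$h(t)=\beta-t+\int_0^tL_1(u)(t-u)\,du,\qquad 0\le t\le R.\tag{3.4}$$
When $h$ has a zero, we denote the smallest one by $r^*$. If $\int_0^{R_1}L_1(u)\,du=1$ for some $R_1\le R$, then $\min h=\beta-b$, where
$$b:=\int_0^{R_1}L_1(u)\,u\,du.\tag{3.5}$$
In that case $r^*$ exists exactly when $\beta\le b$.

For $t,t+s\in[0,R]$, Taylor's formula reads
$$h(t+s)=h(t)+h'(t)s+s^2J(t,s),\qquad J(t,s):=\int_0^1(1-\theta)L_1(t+\theta s)\,d\theta.\tag{3.6}$$
The function $J$ is nonnegative and nondecreasing in $s$. Put
$$\Gamma(t,a):=h(t)+h'(t)a,$$
and call a pair $(t,a)$ *admissible* if $0\le t\le r^*$, $a\ge0$, $h'(t)<0$ and $\Gamma(t,a)\ge0$.

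**Lemma 3.4.** *Suppose that $r^*$ exists.*

(a) *$h>0$ and $h'<0$ on $[0,r^*)$.*

(b) *If $(t,a)$ is admissible, then $t+a\le r^*$ and $h'(t+a)<0$.*

(c) *If $(t,a)$ is admissible, then $-h'(t)-4aJ(t,a)\ge\Gamma(t,a)/r^*$.*

**Proof.** Part (a) follows from $h(0)>0$, the minimality of $r^*$ and convexity. Let $(t,a)$ be admissible and put $w=r^*-t$. Since $h(r^*)=0$, (3.6) gives
$$-h'(t)(w-a)=\Gamma(t,a)+w^2J(t,w).\tag{3.7}$$
Hence $a\le w$.

If $a<w$, then (b) follows from (a). To obtain (c), insert $w^2\ge4a(w-a)$ and $J(t,w)\ge J(t,a)$ into (3.7) and divide by $w-a\le r^*$.

If $a=w$, then (3.7) gives $\Gamma(t,a)=0$ and $a^2J(t,a)=0$. So $L_1$ vanishes almost everywhere on $[t,t+a]$, and $h'(t+a)=h'(t)<0$. Both (b) and (c) follow. □

The next lemma is the comparison principle for the linearized problems.

**Lemma 3.5.** *Let $A$ be $K$-positive with constant $m>0$. For every $f\in H$, the inclusion $f\in Ay+T(y)$ has exactly one solution. If $v\in T(y)$, $w\in T(z)$ and $g=A(y-z)+v-w$, then*
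$$m\|y-z\|\le\|g\|,\qquad m\|(y-z)^+\|\le\|g^+\|.\tag{3.8}$$

**Proof.** By Minty's theorem [5], $(I+\varepsilon T)^{-1}$ is defined on all of $H$ and is nonexpansive for $\varepsilon>0$. For small $\varepsilon$ we have $\|I-\varepsilon A\|^2\le1-2\varepsilon m+\varepsilon^2\|A\|^2<1$. Thus $y\mapsto(I+\varepsilon T)^{-1}(y-\varepsilon Ay+\varepsilon f)$ is a contraction, and its fixed points are the solutions.

Put $\zeta=y-z$. Monotonicity gives $m\|\zeta\|^2\le\langle g,\zeta\rangle$. Since $\langle g^-,\zeta^+\rangle\ge0$, $K$-monotonicity gives $m\|\zeta^+\|^2\le\langle g,\zeta^+\rangle\le\langle g^+,\zeta^+\rangle$. Now apply the Cauchy–Schwarz inequality. □

**Lemma 3.6.** *If $F$ is semiconvex with $L$-average on $D(r)$, then it satisfies the one-sided $(L,\ell)$-condition there with $\ell=L(r)$.*

**Proof.** In the notation of Definition 3.2, Lemma 2.1(a) gives $\|x+\theta(y-x)-x_0\|\le\rho+\theta a\le r$. By (2.2), the right side of (3.3) is therefore at most
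$$a^2\int_0^1(1-\theta)L(\rho+\theta a)\,d\theta+\frac{L(r)}2\|(y-x)^-\|^2.$$
This is the right side of (3.2). □

We can now prove the main result.

**Theorem 3.7.** *Let $T$ be maximal monotone and $K$-monotone, with $\operatorname{dom}T\subset x_0+K^*$. Suppose that $r^*$ exists, that $F$ satisfies the lower center condition with $L_0$-average and the one-sided $(L,\ell)$-condition on $D(r^*)$, and that*
$$\int_0^{r^*}L_1(u)\,du+\ell r^*\le1.\tag{3.9}$$
*If $\|x_1-x_0\|\le\beta$, then the sequence (1.2) is uniquely defined, remains in $D(r^*)$ and converges in norm to a solution $x^*\in D(r^*)$ of (1.1).*

Condition (3.9) holds automatically when $\ell=0$, because $h'(r^*)\le0$.

**Proof.** As long as the iterates exist, write
$$d_n=x_{n+1}-x_n,\qquad a_n=\|d_n^+\|,\qquad c_n=\|d_n^-\|,$$
$$\rho_n=\|x_n-x_0\|,\qquad\tau_n=\rho_n+a_n,\qquad\Gamma_n=\Gamma(\rho_n,a_n).$$
The vectors $v_{n+1}:=-F(x_n)-F'(x_n)d_n$ belong to $T(x_{n+1})$ and satisfy
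$$F'(x_{n+1})d_{n+1}+v_{n+2}-v_{n+1}=-E(x_n,x_{n+1}).\tag{3.10}$$
The function $\gamma(t):=-h'(t)-\ell t$ is nonincreasing. It is positive on $[0,r^*)$, by Lemma 3.4(a) if $\ell=0$ and by (3.9) if $\ell>0$.

*Step 1: the iterates exist.* We show by induction that $x_n\in D(r^*)$, that $x_{n+1}$ is uniquely defined and that $(\rho_n,a_n)$ is admissible. For $n=0$ this follows from Lemma 3.5, $h'(0)=-1$ and $\Gamma_0=\beta-a_0\ge0$.

Assume the claim for $n$. Since $x_{n+1}\in\operatorname{dom}T\subset x_0+K^*$, Lemma 2.1(a) yields
$$\rho_{n+1}^2+c_n^2\le\tau_n^2.\tag{3.11}$$
By Lemma 3.4(b), $\rho_{n+1}\le\tau_n\le r^*$ and $h'(\rho_{n+1})\le h'(\tau_n)<0$. Thus $x_{n+1}\in D(r^*)$. By (3.1), $F'(x_{n+1})$ is $K$-positive with constant $-\mu h'(\rho_{n+1})>0$, so $x_{n+2}$ is uniquely defined.

Applying (3.8) to (3.10), and then using (2.2) and (3.2), we get
$$\Big(1-\int_0^{\rho_{n+1}}L_0(u)\,du\Big)a_{n+1}\le\int_0^{a_n}L(\rho_n+u)(a_n-u)\,du+\frac\ell2c_n^2.\tag{3.12}$$
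By (3.1) and (3.6), the integral on the right is at most $h(\tau_n)-\Gamma_n$. Together with (3.11), this gives
$$-h'(\rho_{n+1})a_{n+1}\le h(\tau_n)-\Gamma_n+\frac\ell2(\tau_n^2-\rho_{n+1}^2).$$
Subtracting both sides from $h(\rho_{n+1})$, we obtain
$$\Gamma_{n+1}\ge\Gamma_n+\int_{\rho_{n+1}}^{\tau_n}\gamma(t)\,dt\ge\Gamma_n\ge0.\tag{3.13}$$
This completes the induction.

*Step 2: the positive parts of the steps are summable.* We claim that $\sum_n(\tau_n-\rho_{n+1})<\infty$. If all $\Gamma_n$ vanish, then every term is zero by (3.13). Otherwise $\Gamma_p>0$ for some $p$. For $n\ge p$ we have $h(\tau_n)\ge\Gamma_n\ge\Gamma_p$, so $\tau_n\le\bar t$ for a fixed $\bar t<r^*$. Since $\Gamma_n\le h(\rho_n)\le\beta$, summing (3.13) gives
$$\gamma(\bar t)\sum_{n\ge p}(\tau_n-\rho_{n+1})\le\beta,$$
which proves the claim. From
$$\sum_{j<n}a_j=\rho_n+\sum_{j<n}(\tau_j-\rho_{j+1})$$
we conclude that $\sum_ja_j<\infty$.

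*Step 3: convergence.* The series $\sum_jd_j^+$ converges absolutely. The partial sums
$$\sum_{j<n}d_j^-=x_0-x_n+\sum_{j<n}d_j^+$$
are therefore bounded, and they converge by Lemma 2.1(b). Hence $x_n\to x^*\in D(r^*)$. Since $F$ is continuous and $F'$ is bounded, $v_{n+1}\to-F(x^*)$. The graph of $T$ is closed, so $-F(x^*)\in T(x^*)$. □

We turn to uniqueness and the rate of convergence.

**Proposition 3.8.** *Under the hypotheses of Theorem 3.7, $x^*$ is the only solution of (1.1) in $D(r^*)$. Suppose also that*
$$m:=\mu\Big(1-\int_0^{r^*}L_0(u)\,du\Big)>0,$$
*which is automatic if $\ell>0$. Then*
$$m\|x_{n+1}-x^*\|\le\min\{\|E(x_n,x_{n+1})\|,\ \|E(x_n,x^*)\|\},\tag{3.14}$$
*and the convergence is at least R-linear. It is Q-superlinear if $F'$ is continuous at $x^*$. It is Q-quadratic if $F'$ is Lipschitz continuous near $x^*$, whatever the Lipschitz constant.*

**Proof.** Let $y\ne z$ belong to $D(r^*)$. Points of the open segment between them have distance less than $r^*$ from $x_0$. By (2.1), Definition 3.1 and Lemma 3.4(a), $\langle F(y)-F(z),y-z\rangle>0$. Since $T$ is monotone, $y$ and $z$ cannot both solve (1.1).

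Now let $m>0$. By (2.1), $F+T$ is strongly monotone on $D(r^*)$ with constant $m$. Since $E(x_n,x_{n+1})\in(F+T)(x_{n+1})$, the first bound in (3.14) follows. The second follows from (3.8) and
$$F'(x_n)(x_{n+1}-x^*)+v_{n+1}+F(x^*)=E(x_n,x^*).$$
Together with (2.1), it gives the superlinear and quadratic rates.

For the linear rate, put $S_n=\sum_{j\ge n}\|d_j\|^2$ and $\sigma_n=\sum_{j\ge n}a_j$. We have $\sum_{j\ge n}d_j^-=x_n-x^*+\sum_{j\ge n}d_j^+$, so Lemma 2.1(b) gives
$$S_n\le\sigma_n^2+(\|x_n-x^*\|+\sigma_n)^2\le3\sigma_n^2+2\|x_n-x^*\|^2.$$
In particular, $S_n\to0$. Let
$$M=\sup_{D(r^*)}\|F'\|,\qquad q=\frac{\mu\max\{L(r^*),\ell\}}{2m},\qquad\nu=\frac{8M^2}{m^2}.$$
For $n\ge1$, (3.12) gives $\sigma_n\le qS_{n-1}$, and (3.14) gives
$$2\|x_n-x^*\|^2\le\nu\|d_{n-1}\|^2=\nu(S_{n-1}-S_n).$$
Therefore $(1+\nu)S_n\le(\nu+3q^2S_{n-1})S_{n-1}$. So $S_n$, and with it $\|x_n-x^*\|$, is bounded by a geometric sequence with ratio less than one. □

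For constant functions the result takes the following form.

**Corollary 3.9.** *Let $\operatorname{dom}T\subset x_0+K^*$, $\Lambda\ge0$ and*
$$\Lambda\beta\le\frac38,\qquad r^*=\frac{2\beta}{1+\sqrt{1-2\Lambda\beta}}.$$
*Suppose that, for all $x,y\in D(r^*)$, the operator $F'(x)$ is $K$-positive with constant $\mu(1-\Lambda\|x-x_0\|)$ and*
$$\operatorname{dist}(E(x,y),K)\le\tfrac12\mu\Lambda\|y-x\|^2.$$
*If $\|x_1-x_0\|\le\beta$, then (1.2) converges to the unique solution of (1.1) in $D(r^*)$, at the rates of Proposition 3.8.*

**Proof.** Take $L_0=L=L_1=\Lambda$ and, by Lemma 3.6, $\ell=\Lambda$. Condition (3.9) becomes $\Lambda r^*\le1/2$, which is equivalent to $\Lambda\beta\le3/8$. Moreover, $m\ge\mu/2$. □

The assumption on $\operatorname{dom}T$ can be dropped at the price of a stricter criterion. The next result applies, in particular, to equations.

**Theorem 3.10.** *Let $T$ be maximal monotone and $K$-monotone. Let $v_0\in T(x_0)$ and $m,\eta>0$ satisfy $\|F(x_0)+v_0\|\le m\eta$. Suppose that, for all $x,y\in B:=\overline U(x_0,5\eta/2)$, the operator $F'(x)$ is $K$-positive with constant $m$ and*
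$$\operatorname{dist}(E(x,y),K)\le\tfrac12m\Lambda\|y-x\|^2.$$
*If $\Lambda\eta\le1/8$, then (1.2) is uniquely defined, remains in $B$ and converges to the unique solution of (1.1) in $B$.*

**Proof.** We keep the notation of the proof of Theorem 3.7. We show by induction on $n\ge1$ that
$$x_0,\dots,x_n\in B,\qquad\sum_{j=1}^{n-1}a_j\le\eta,\qquad\|(x_n-x_0)^-\|\le\tfrac32\eta.\tag{3.15}$$
Since $F'(x_0)d_0+v_1-v_0=-F(x_0)-v_0$, Lemma 3.5 gives $\|d_0\|\le\eta$. This settles $n=1$.

Assume (3.15). Then $x_{n+1}$ is uniquely defined. Put $W=\sum_{j<n}d_j^+$ and $V=\sum_{j<n}d_j^-\in K$. We have $\|W\|\le2\eta$ and
$$\|V\|^2=\langle W-(x_n-x_0),V\rangle\le\langle W+(x_n-x_0)^-,V\rangle,$$
so $\|V\|\le\frac72\eta$. By Lemma 2.1(b),
$$\sum_{j<n}\|d_j\|^2\le2\eta^2+\tfrac{49}4\eta^2\le16\eta^2.$$
By (3.8) and (3.10), $a_{j+1}\le\frac\Lambda2\|d_j\|^2$ for $j<n$. Hence $\sum_{j=1}^na_j\le8\Lambda\eta^2\le\eta$.

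Next, we have
$$F'(x_n)(x_0-x_{n+1})+v_0-v_{n+1}=F(x_0)+v_0-E(x_n,x_0).$$
From (2.2) and (3.8) it follows that
$$\|(x_{n+1}-x_0)^-\|\le\|(x_0-x_{n+1})^+\|\le\eta+\tfrac{25}8\Lambda\eta^2\le\tfrac32\eta.$$
Finally,
$$\|(x_{n+1}-x_0)^+\|=\operatorname{dist}(x_{n+1}-x_0,-K)\le\sum_{j\le n}a_j\le2\eta.$$
So $x_{n+1}\in B$ by (2.2), and the induction is complete.

Thus $\sum_ja_j<\infty$, and Step 3 of the proof of Theorem 3.7 gives convergence to a solution. It is unique in $B$ because $F$ is strongly monotone there. □

In $L^1$, the downward part of a step reduces the distance to $x_0$ by its full length. This makes (3.9) unnecessary. In the next theorem $\|\cdot\|$ is the norm of a real space $X=L^1(\Omega)$, both $K$ and $K^*$ are read as its nonnegative cone, and $z^\pm$ are the usual positive and negative parts. We assume that $T:X\rightrightarrows X$ is *m-T-accretive*: for every $\lambda>0$ the operator $\lambda I+T$ is onto, and
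$$\lambda\|(y-z)^+\|\le\|(\lambda(y-z)+v-w)^+\|\qquad(v\in T(y),\ w\in T(z)).\tag{3.16}$$
An operator $A$ is now called $K$-positive with constant $m$ if, for some $\lambda>0$, the operator $\lambda I-A$ preserves order and has norm at most $\lambda-m$.

In $\mathbb R^N$ with the $1$-norm, this means that $A$ has nonpositive off-diagonal entries and column sums at least $m$. The normal cone operator of a box is m-T-accretive there.

**Theorem 3.11.** *In this $L^1$ setting, let $\operatorname{dom}T\subset x_0+K$. Suppose that $r^*$ exists, and that on $D(r^*)$ the map $F$ satisfies the lower center condition with $L_0$-average and is semiconvex with $L$-average. If $\|x_1-x_0\|<\beta$, then (1.2) is uniquely defined, remains in $D(r^*)$ and converges to a solution of (1.1). Moreover, $\sum_n\|x_{n+1}-x_n\|<\infty$.*

*When $b$ is defined, the choice $\beta=b$ gives the criterion $\|x_1-x_0\|<b$. For every such $L_1$, the number $b$ cannot be replaced by a larger one.*

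**Proof.** We first check Lemma 3.5 in this setting. Adding (3.16) to the same inequality with $y$ and $z$ interchanged shows that $(\lambda I+T)^{-1}$ is Lipschitz continuous with constant $1/\lambda$. In particular, the graph of $T$ is closed. Let $A$ be $K$-positive with constant $m>0$ and put $P=\lambda I-A$. The map $y\mapsto(\lambda I+T)^{-1}(Py+f)$ is a contraction, which gives unique solvability. For $\zeta=y-z$ and $g=A\zeta+v-w$, (3.16) gives
$$\lambda\|\zeta^+\|\le\|(P\zeta+g)^+\|\le(\lambda-m)\|\zeta^+\|+\|g^+\|.$$
Hence $m\|\zeta^+\|\le\|g^+\|$.

Now repeat the induction in the proof of Theorem 3.7. The norm is additive on $K$, so
$$\|d_n\|=a_n+c_n,\qquad\|x_n+\theta d_n-x_0\|=\rho_n+\theta(a_n-c_n)\quad(0\le\theta\le1).$$
In particular, $\rho_{n+1}=\tau_n-c_n\le\tau_n$. As before, Lemma 3.4(b) shows that $x_{n+1}\in D(r^*)$, that $h'(\rho_{n+1})<0$ and that $x_{n+2}$ is uniquely defined.

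Put $J_n=J(\rho_n,a_n-c_n)$. From (3.10), (3.3) and (3.1) we get
$$-h'(\rho_{n+1})a_{n+1}\le(a_n+c_n)^2J_n,$$
while (3.6) gives
$$h(\rho_{n+1})=\Gamma_n-h'(\rho_n)c_n+(a_n-c_n)^2J_n.$$
Since $J_n\le J(\rho_n,a_n)$, subtraction and Lemma 3.4(c) yield
$$\Gamma_{n+1}\ge\Gamma_n+c_n\big(-h'(\rho_n)-4a_nJ_n\big)\ge\Gamma_n+\frac{c_n\Gamma_n}{r^*}.$$
This closes the induction.

Because $0<\Gamma_0\le\Gamma_n\le\beta$, we obtain $\sum_nc_n\le r^*\beta/\Gamma_0$. Also $\sum_{j<n}a_j=\rho_n+\sum_{j<n}c_j$. Hence $\sum_n\|d_n\|<\infty$, and the limit of $\{x_n\}$ solves (1.1) as in Step 3 above.

For sharpness, let $\beta>b$ and extend $L_1$ as a constant beyond $R$. Take $X=\mathbb R$, $x_0=0$, $F=-h$, and let $T$ be the normal cone operator of $[0,\infty)$. Both conditions on $F$ hold on $[0,\infty)$ with $\mu=1$ and $L_0=L=L_1$, and $x_1=\beta$. But $F\le b-\beta<0$ on $[0,\infty)$, so (1.1) has no solution. □

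**Remark 3.12.**

(a) *The theorem of [2].* Take $K=\{0\}$ and $\mu=\|\widehat{F'(x_0)}^{-1}\|^{-1}$, where the hat denotes the symmetric part. The order assumptions on $T$ and $x_0$ are void. The two Lipschitz conditions of [2] imply Definitions 3.1 and 3.2 with $\ell=0$, and our criterion becomes $\beta\le b$. Inequality (3.12) is then the recursion behind the majorizing sequence $\{s_n\}$ of [2]. By induction it gives $\|d_n\|\le s_{n+1}-s_n$ and $\tau_n\le s_{n+1}$. So the proof uses the hypotheses only on the ball of radius $s^*=\lim s_n$, and we recover [2, Theorem 3.7] with its estimates.

(b) *Convex terms do not affect the criterion.* Let $C$ be $K$-convex on $D(r^*)$, with every $C'(x)$ $K$-positive with constant $0$, and with $C(x_0)=0$ and $C'(x_0)=0$. If $F$ satisfies the hypotheses of Theorem 3.7, then so does $F+C$, with the same data. An example in $L^2$ is the nonsmooth penalty $C(x)=\kappa(x-\psi)^+$ with $\psi\ge x_0$ and any $\kappa\ge0$. If $F$ itself is $K$-convex and $F'$ is uniformly $K$-positive, we may take $\Lambda=0$ in Corollary 3.9 and Theorem 3.10. No smallness condition remains, as in Baluev's theorem.

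(c) *The gain is unbounded.* Let $H$ be $\mathbb R^N$ or $\ell^2$, let $K$ be the nonnegative cone, let $T$ be its normal cone operator, and take $x_0=0$. Choose $e,f\in K$ with $\|e\|=1$ and $0<\|f\|\le3/8$. With $\odot$ denoting the componentwise product, put
$$F(x)=x-f-\tfrac12\|x\|^2e+\kappa\,x\odot x,\qquad\kappa\ge0.$$
For $\kappa>1/2$ and dimension at least two, neither $F$ nor $-F$ is $K$-convex. We have $x_1=f$ and
$$F'(x)z=z-\langle x,z\rangle e+2\kappa\,x\odot z,\qquad E(x,x+d)=-\tfrac12\|d\|^2e+\kappa\,d\odot d.$$
For $x\in K$ we have $\langle x,z\rangle\langle e,z^+\rangle\le\|x\|\|z^+\|^2$. So $F'(x)$ is $K$-positive with constant $1-\|x\|$, and Corollary 3.9 with $\mu=\Lambda=1$ gives quadratic convergence for every $\kappa$. On the other hand, $F'(x_0)=I$ and
$$\|F'(x_1)-F'(x_0)\|\ge2\kappa\|f\|_\infty-\|f\|\to\infty\qquad(\kappa\to\infty).$$
Every criterion that bounds the product of $\beta$ with a Lipschitz or center-Lipschitz constant of $F'$ therefore fails for large $\kappa$, and so does the $L$-average criterion of [2].

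(d) *The comparison principle is needed.* The second inequality in (2.3) cannot be omitted from Theorem 3.10. The following example uses a cyclic matrix of the kind introduced by Ben Gharbia and Gilbert [6]. In $\mathbb R^3$ with the nonnegative cone, let $T=0$, $Q(\xi_1,\xi_2,\xi_3)=(\xi_2,\xi_3,\xi_1)$ and
$$F(x)=x+\tfrac32Qx+\tfrac{49}8x^++(24,24,24).$$
This map is $K$-convex, so $\Lambda=0$, and $\langle F'(x)z,z\rangle\ge\frac14\|z\|^2$ everywhere. Nevertheless, Newton's method has the cycle
$$(-4,3,-18)\mapsto(-18,-4,3)\mapsto(3,-18,-4)\mapsto(-4,3,-18).$$

(e) *An open question.* The scalar example in the proof of Theorem 3.11 shows that the best constant in Corollary 3.9 lies in $[3/8,1/2]$. We have not determined it.
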